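\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Um}{\mathbf{U}}
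\newcommand{\Id}{\mathbf{I}}
\newcommand{\Psim}{\bm{\Psi}}
\newcommand{\epsv}{\bm{\epsilon}}
\newcommand{\psiv}{\bm{\psi}}
\newcommand{\kapv}{\bm{\kappa}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\cen}[1]{[\![#1]\!]}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Optimal SNR Estimation from Optimal Signal Recovery in Gaussian Linear Systems, With and Without Computational Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact relation between estimating the signal-to-noise ratio (SNR) of a large linear system and recovering its input. The matrix is Gaussian with proportional dimensions and a left correlation whose eigenvalues are i.i.d.\ (the identity is included), and the noise is Gaussian. The signal may have arbitrarily dependent entries, provided that its power concentrates. We consider either all algorithms or all polynomial-time algorithms, and assume that the smallest recovery error $v$ in the class is asymptotically deterministic and continuous in the aspect ratio. We prove that, at every SNR, the local minimax mean-squared error of SNR estimation in the same class is asymptotically an explicit function of $v$. Both bounds are black-box reductions. In particular, in the uncorrelated finite-alphabet case, a polynomial-time SNR estimator that improves by any constant on the value associated with approximate message passing (AMP) yields a polynomial-time decoder that improves on AMP. If AMP is optimal, as conjectured, the polynomial-time restriction costs a factor of order at least $\mathrm{SNR}^2$ for binary signals in sufficiently underdetermined systems.
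\end{abstract}

\section{Introduction}
\label{sec:intro}
Detectors, equalizers and regularized estimators are tuned with an estimate of the signal-to-noise ratio (SNR). Since the SNR is a single number, estimating it is usually regarded as an easy step that precedes the recovery of the signal. This paper shows that, once optimal accuracy is required, the two tasks determine each other.

Suliman, Alrashdi, Ballal and Al-Naffouri \cite{SABA} estimate the SNR of a left-correlated Gaussian system from one observation, without knowing the distributions involved. Their estimator is read off the optimal cost of ridge regression, which is itself a method for recovering the signal. Other estimators built on quadratic forms in the observation are studied in \cite{Dicker,DE,JBC,KV,HL}. For sparse signals, nonlinear recovery methods have been used to estimate the noise level \cite{FGH,BEM}, and minimax rates are given in \cite{VG}. More recently, \cite{FSWW} estimates the law of i.i.d.\ signal entries by a method of moments, and \cite{LD} studies efficiency for parametric laws when the system is strongly overdetermined. To our knowledge, these works do not give the optimal variance for a structured signal in proportional dimensions, nor say how much of it is available in polynomial time.

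We work with the model of \cite{SABA},
\begin{equation}
\label{eq:model}
\yv=\Psim^{\frac12}\overline{\Wm}\xv+\nv ,
\end{equation}
in which $\overline{\Wm}\in\mathbb{R}^{M\times K}$ and $\Psim$ are known, the signal $\xv$ is unknown, and the noise has unknown variance $\sigma^2$. As in \cite{Dicker,JBC}, the SNR is $\|\xv\|^2/\sigma^2$. We call any estimator of $\xv$ a \emph{decoder}. The method of \cite{SABA} raises two questions. Does a better decoder give a better SNR estimator? Is a better decoder the only way to obtain one?

Theorem~\ref{th:main} answers both, with the exact constant, for Gaussian noise and for $\Psim$ with i.i.d.\ eigenvalues. Let $M/K\to\delta$ and $\|\xv\|^2\to\rho$. Let $v$ be the smallest squared error achievable by a decoder, assumed sharp in the sense of Assumption~\ref{A3}. For $\Psim=\Id$, the smallest relative mean-squared error (MSE) of an SNR estimator, in the local minimax sense, is asymptotically
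\begin{equation}
\label{eq:headline}
\frac1K\left[\frac{4\tau}{\rho}+2\tau^2\Big(\frac1\rho+\frac1{\sigma^2}\Big)^2+\frac2\delta\Big(1-\frac{v^2}{\sigma^4}\Big)\right],
\qquad \tau=\frac{\sigma^2+v}{\delta}.
\end{equation}
The law of the signal enters only through $\rho$ and $v$. The same formula holds when decoders and SNR estimators are both required to run in polynomial time. It is then an attainable Cram\'er--Rao bound for polynomial-time algorithms.

The lower bound is related to the search-to-decision reductions for learning with errors \cite{Regev,MM}, with the difference that it loses nothing in the leading constant. Sharp computational limits for testing, in other models, appear in \cite{MW,NR,NW}. A Cram\'er--Rao bound for a linear space of statistics, obtained by projecting the score, is used for block models in \cite{Gh}. In our setting the task is to compute such a projection without any description of the best decoder. Our estimator is a cross-fitted second-order U-statistic in the spirit of \cite{Robins}. We also borrow two ideas: averaging over subsamples makes any algorithm stable \cite{SBW}, and the error of a best predictor in a class is uncorrelated with what the class can compute \cite{HKRR}.

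Section~\ref{sec:main} states the theorem and the algorithm. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:scen} applies the theorem to three scenarios.

\emph{Notations}---Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\avg$ for an arithmetic mean. The constant $C$ may change from line to line.

\section{The Optimal Accuracy and the Estimation Algorithm}
\label{sec:main}
\begin{assumption}
\label{A1}
We have $M/K\to\delta\in(0,\infty)$. The entries of $\overline{\Wm}$ are i.i.d.\ $\mathcal N(0,1)$, and $\nv\sim\mathcal N(\mathbf 0,\sigma^2\Id)$ with $\sigma>0$. Moreover, $\Psim=\Um\,\mathrm{diag}(q_1,\dots,q_M)\Um^T$, where $\Um$ is a fixed orthogonal matrix and the $q_i$ are i.i.d.\ copies of a bounded variable $q\ge0$ with $\E q>0$. The objects $\overline{\Wm}$, $\nv$, $(q_i)$ and $\xv$ are independent.
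\end{assumption}

\begin{assumption}
\label{A2}
The law of $\xv\in\mathbb R^K$ is arbitrary, except that $\|\xv\|^2\to\rho>0$ in $L^p$ for every $p<\infty$.
\end{assumption}

After multiplication by $\Um^T$, the data consist of $M$ \emph{rows} $(q_i,\gv_i,y_i)$, which are i.i.d.\ given $\xv$, with
\[
y_i=\wv_i^T\xv+n_i,\qquad \wv_i=\sqrt{q_i}\,\gv_i,\qquad \gv_i\sim\mathcal N(\mathbf 0,\Id_K).
\]
We use two classes of sequences, indexed by $K$, of functions of $O(K)$ rows. The class $\Cc_{\rm all}$ consists of the measurable functions bounded by a polynomial in $K$ and the norm of the input. The class $\Cc_{\rm poly}$ consists of those members of $\Cc_{\rm all}$ that can be evaluated, on every input, to accuracy $\varepsilon$ with probability $1-\varepsilon$, in time polynomial in $K$, $1/\varepsilon$ and the norm of the input. Algorithms use real arithmetic, may draw Gaussian variables, and may use a bounded number of constants for each $K$.

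A randomized polynomial-time estimator gives a member of $\Cc_{\rm poly}$ with asymptotically no larger MSE, by clipping its output and averaging over its randomness. Both classes are closed under sums, products and clipping. By Monte Carlo sampling, they are also closed under averaging over subsets of rows or over Gaussian perturbations of a row. From now on $\Cc$ is either class.

Define the nonincreasing functions
\begin{align*}
\overline v(\delta)&=\inf\{t:\ \Pb(\|\hat\xv-\xv\|^2\le t)\to1\text{ for some }\hat\xv\in\Cc\},\\
\underline v(\delta)&=\inf\{t:\ \limsup_K\Pb(\|\hat\xv-\xv\|^2\le t)>0\text{ for some }\hat\xv\in\Cc\},
\end{align*}
where the decoder $\hat\xv$ may use any number $\delta K+o(K)$ of rows.

\begin{assumption}
\label{A3}
The recovery error is sharp: $\overline v=\underline v$ almost everywhere in a neighborhood of $\delta$, and $\overline v$ is continuous at $\delta$. We write $v=\overline v(\delta)$.
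\end{assumption}

\begin{remark}[On the Assumptions]
\label{rem:ass}
\leavevmode
\begin{itemize}
\item The choice $q\equiv1$ gives $\Psim=\Id$. The random diagonal correlation in the first simulation of \cite{SABA} is also covered. A general deterministic $\Psim$ is not.
\item By rotation invariance and the Mar\v cenko--Pastur equation \cite{MP}, the squared error of ridge regression with parameter $K\sigma^2/\rho$ converges in probability to the positive solution $v_{\rm L}=v_{\rm L}(\delta)$ of
\begin{equation}
\label{eq:ridge}
\frac1{v_{\rm L}}=\frac1\rho+\delta\,\E\frac{q}{\sigma^2+qv_{\rm L}} .
\end{equation}
Hence $\overline v\le v_{\rm L}$ in both classes.
\item Assumption~\ref{A3} excludes phase transition points and mixtures of easy and hard signals. Section~\ref{sec:scen} verifies it in examples and gives reductions that do not assume it.
\end{itemize}
\end{remark}

The target $\theta$ is either $a\|\xv\|^2+b\sigma^2$ for given $a,b\in\mathbb R$, or the SNR $\|\xv\|^2/\sigma^2$. In the second case we put $(a,b)=(1/\sigma^2,-\rho/\sigma^4)$.

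An SNR estimator should not rely on exact knowledge of the signal law or of the noise level. We therefore test it on small perturbations. For $h\in[0,H]^3$, let $\E_h$ refer to the model in which $\xv$ and $\sigma^2$ are replaced, also in $\theta$, by
\begin{equation}
\label{eq:pert}
\xv_h=\Big(1+\frac{h_1}{\sqrt K}\Big)\xv+\Big(\frac{h_2}{\sqrt K}\Big)^{1/2}\bm\zeta,
\qquad \sigma_h^2=\sigma^2+\frac{h_3}{\sqrt K},
\end{equation}
where $\bm\zeta\sim\mathcal N(\mathbf 0,\Id_K/K)$ is independent of everything else. The local risk of an estimator $T$ is
\[
R_K(T,H)=K\sup_{h\in[0,H]^3}\E_h(T-\theta)^2 .
\]

To state its optimal value, put
\[
s(q)=\sigma^2+qv,\qquad \frac1\tau=\delta\,\E\frac q{s(q)},\qquad c(q)=\frac{\delta\tau}{s(q)},\qquad
f(q)=\frac{\lambda_0+\lambda_1q}{s(q)^2},\qquad F=\E[qf(q)],
\]
where $(\lambda_0,\lambda_1)$ solves the linear system
\begin{equation}
\label{eq:system}
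\E f(q)=b,\qquad \lambda_1=\delta\tau\big(2vF+\tau(a-F)\big).
\end{equation}
This system has a unique solution. Indeed, $v/\tau$ increases with $v$, so $v\le v_{\rm L}$ and \eqref{eq:ridge} give $v<\tau$. If $a=b=0$, the first equation gives $F=\lambda_1D$ with $0\le D\le\E[q^2/s^2]$. Since $\delta\tau(2v-\tau)D\le\delta\tau\,\E[vq^2/s^2]<1$, the second equation forces $\lambda_1=0$, and then $\lambda_0=0$. Define
\begin{equation}
\label{eq:V}
V(v)=4a^2\rho\tau+2a(a-F)\tau^2+\frac{2b\lambda_0}{\delta}.
\end{equation}
This is continuous in $(\delta,v)$ for $0\le v\le v_{\rm L}(\delta)$. For $\Psim=\Id$ it equals
\[
V(v)=4a^2\rho\tau+2(a-b)^2\tau^2+2b^2(\sigma^4-v^2)/\delta ,
\]
which gives \eqref{eq:headline}.

\begin{theorem}
\label{th:main}
Let $\Cc$ be $\Cc_{\rm all}$ or $\Cc_{\rm poly}$, and let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] Every $T\in\Cc$ satisfies $\displaystyle\lim_{H\to\infty}\liminf_{K\to\infty}R_K(T,H)\ge V(v)$.
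\item[(ii)] For every $\varepsilon>0$ there is $T\in\Cc$ such that $\displaystyle\limsup_{K\to\infty}R_K(T,H)\le V(v)+\varepsilon$ for every $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

We now describe the estimator in (ii). Let $\muv$ be a bounded decoder that uses $N\le M-2$ rows. For a set $I$ of rows, let $\mv_I$ be the average of $\muv$ over all ordered $N$-tuples of distinct rows in $I$. We write $\mv_{-i}$ and $\mv_{-ij}$ when $I$ omits only the indicated rows, and $c_i=c(q_i)$, and so on. Set
\[
\rv_i(\mv)=\mv+c_i(y_i-\wv_i^T\mv)\wv_i
\]
and
\begin{align}
T_1&=\avg_{i\ne j}\ \rv_i(\mv_{-ij})^T\rv_j(\mv_{-ij})-2v\avg_i\,(q_ic_i-1),\label{eq:T1}\\
T_2&=\avg_i\Big[f_i(y_i-\wv_i^T\mv_{-i})^2+F\big(2\rv_i(\mv_{-i})-\mv_{-i}\big)^T\mv_{-i}-f_is_i+\E[fs]\Big].\label{eq:T2}
\end{align}
Since $\E[qc(q)]=1$, the vector $\rv_i(\mv)$ has mean $\xv$ for every fixed $\mv$. Hence $\E[T_1|\xv]=\|\xv\|^2$ and $\E[T_2|\xv]=b\,\E n_1^2+F\|\xv\|^2$. The statistic
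\begin{equation}
\label{eq:Tmu}
T^{\muv}=T_2+(a-F)T_1
\end{equation}
is therefore unbiased for $a\|\xv\|^2+b\,\E n_1^2$. It is also linear in $(a,b)$. Algorithm~\ref{alg} averages it over finitely many nearly optimal decoders, which are chosen in Section~\ref{sec:end}.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The rows, and decoders $\muv_1,\dots,\muv_J$.}
\Output{An estimate of the SNR.}
\For{$l=1,\dots,J$}{
Form $\mv_{-i}$ and $\mv_{-ij}$ by running $\muv_l$ on random subsets of rows\;
Evaluate \eqref{eq:Tmu} at $(a,b)=(1,0)$ and $(0,1)$ to get $\hat\rho_l$ and $\hat\sigma^2_l$\;}
$\hat\rho=\avg_l\hat\rho_l$ and $\hat\sigma^2=\avg_l\hat\sigma_l^2$\;
Return $\hat\rho/\max\{\hat\sigma^2,1/\log K\}$.
\caption{SNR estimation from black-box decoders}
\label{alg}
\end{algorithm}

\begin{remark}[On Theorem~\ref{th:main}]
The estimates $\hat\rho$ and $\hat\sigma^2$ are exactly unbiased for every $\xv$, every bounded decoder, and every i.i.d.\ noise with zero mean and finite variance. Their optimality requires decoders suited to the signal law. The weights use nominal values of $\sigma^2$ and $v$, except when $\Psim=\Id$, where $c=1$ and $f=F=b$. For a linear target and an estimator that is unbiased for all $(\xv,\sigma^2)$, the proof gives (i) already with $H=0$.
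\end{remark}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}
We show that a stable estimator in $\Cc$ with the correct mean has covariance close to $V(v)/K$ with $T^{\muv}$, when $\muv$ is nearly optimal. Applied to a competitor, this gives (i). Applied to $T^{\muv'}$ for a second decoder $\muv'$, it gives (ii).

\subsection{Influence of the Rows}
Variances and covariances are computed given $\xv$ and then averaged over $\xv$. Thus $\Var U=\E\|U-\E[U|\xv]\|^2$. Let $\E_i$ integrate over row $i$ only, let $\Delta_i=1-\E_i$, and put
\[
\Ic(U)=\sum_i\E\|\Delta_iU\|^2=\frac12\sum_i\E\|U-U^{(i)}\|^2 ,
\]
where $U^{(i)}$ is $U$ with row $i$ resampled. Note that $\sqrt{\Ic}$ is a seminorm.

\begin{lemma}
\label{lem:infl}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E_i\xi_i=0$ for all $i$, then $|\E\, T\sum_i\xi_i|^2\le\Ic(T)\sum_i\E\xi_i^2$ and $\E(\sum_i\xi_i)^2\le\sum_i\Ic(\xi_i)$.
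\item[(b)] Let $U$ depend on $N<M$ rows, and let $\bar U$ be its average over all ordered $N$-tuples of distinct rows out of $M$. Then $(1-N/M)\,\Ic(\bar U)\le\Var U-\Var\bar U$.
\item[(c)] If moreover $U$ is symmetric and $N=M-1$, then $\E\|U-\bar U\|^2=\Ic(U)/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $\Delta_i$ are commuting orthogonal projections. Hence $\E\,T\xi_i=\E[\Delta_iT\,\xi_i]$ and $\E\,\xi_i\xi_j=\E[\Delta_j\xi_i\,\Delta_i\xi_j]$, and (a) follows from the Cauchy--Schwarz inequality.

In (b) we may first symmetrize $U$ in its own rows. Let $\alpha_k$ be the squared norm of the part of degree $k$ in its Hoeffding decomposition \cite{ES}. The same part of $\bar U$ has squared norm $p_k\alpha_k$, where $p_k=\binom Nk/\binom Mk\le p^k$ and $p=N/M$. Also $\Ic(\bar U)=\sum_kkp_k\alpha_k$. Now (b) follows from $(1-p)kp^k\le1-p^k$. For (c), note that $p_k=1-k/M$ and that $\bar U$ is an orthogonal projection of $U$.
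\end{proof}

We will use the following consequence of (a). Let $G(\text{row};\bm\alpha)$ have mean zero for each value of a vector $\bm\alpha$, and let $\bm\alpha\mapsto G(\cdot;\bm\alpha)\in L^2$ be bounded and Lipschitz, uniformly in $K$ and $\xv$. If $\bm\alpha_{-i}$ is a fixed symmetric function of the rows other than $i$, then
\begin{equation}
\label{eq:cross}
K\,\E\Big(\avg_iG(\text{row }i;\bm\alpha_{-i})\Big)^2\le C\big(1+\Ic(\bm\alpha_{-1})\big).
\end{equation}

\subsection{Nearly Optimal Decoders}
Call a ratio \emph{regular} if $\overline v=\underline v$ there and $\overline v$ is differentiable there. By monotonicity and Assumption~\ref{A3}, almost every ratio near the given one is regular. Until Section~\ref{sec:end} we assume that $\delta$ is regular. We work in the model \eqref{eq:pert} with an arbitrary bounded sequence $h=h_K$, and we write $\xv$ for $\xv_h$.

This perturbation does not affect recovery. Given the unperturbed signal and the matrix $\Wm$ with rows $\wv_i^T$, the observation is Gaussian in both models. The means differ by $h_1K^{-1/2}$ times the noiseless output, and the covariances differ by $K^{-1/2}(h_3\Id+h_2\Wm\Wm^T/K)\succeq0$. The expected squared Euclidean and Frobenius norms of these differences are bounded. Hence so is the Kullback--Leibler divergence of the perturbed model from the original one. Events of vanishing probability therefore keep vanishing probability, while the signal moves by $o(1)$.

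Consequently there is a constant $\Lambda$ with the following property. For each small $\eta>0$, some decoder $\muv=\muv^\eta\in\Cc$ uses $N=(\delta-\eta)K+o(K)$ rows and satisfies
\begin{equation}
\label{eq:near}
\|\muv\|\le B:=\sqrt\rho+1,\qquad \limsup_K\E\|\muv-\xv\|^2\le v+\Lambda\eta .
\end{equation}
Here we projected onto a ball and used Assumption~\ref{A2}. On the other hand, every $\hat\xv\in\Cc$ that uses $\delta K+o(K)$ rows satisfies
\begin{equation}
\label{eq:hard}
\E\big(v-\|\hat\xv-\xv\|^2\big)_+\to0 .
\end{equation}

We say that $X$ is \emph{of order one} if $\limsup_K\E\|X\|^p\le C_p$ for all $p$, with $C_p$ independent of $\eta$ and $(h_K)$. For example, $\|\Wm\|/\sqrt K$ is of order one, and it exceeds a suitable constant with exponentially small probability. We write $X\approx Y$ if $\limsup_K\E\|X-Y\|$ has a bound that tends to zero with $\eta$. In every use, this bound is independent of $(h_K)$ and depends on the objects involved only through their stated moment bounds. For quantities of order one, $\approx$ implies the same statement in every $L^p$.

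Besides the $M$ rows, we keep one spare row. A vector $\dv$ of order one is \emph{hidden} if $\psiv^T\dv\approx0$ for every $\psiv\in\Cc$ of order one computed from these $M+1$ rows.

\begin{lemma}
\label{lem:dec}
Let $I$ consist of $M-O(1)$ of the rows, and put $\mv=\mv_I$ and $\ev=\xv-\mv$. Then $\limsup_K\Ic(\mv)\le\delta\Lambda$, the vector $\ev$ is hidden, and
\[
\|\ev\|^2\approx v,\qquad\mv^T\ev\approx0,\qquad\xv^T\ev\approx v .
\]
\end{lemma}
\begin{proof}
The decoders $\muv$ and $\mv$ have the same conditional mean. By \eqref{eq:near} and \eqref{eq:hard}, $0\le\Var\muv-\Var\mv\le\Lambda\eta+o(1)$. Lemma~\ref{lem:infl}(b) now gives the bound on $\Ic(\mv)$. The same two inequalities give $\E|\,\|\ev\|^2-v|\le\Lambda\eta+o(1)$.

Let $\psiv\in\Cc$ satisfy $\|\psiv\|\le1$. Using $\lceil\sqrt K\rceil$ new rows $l$, form the decoder
\begin{equation}
\label{eq:improve}
\mv'=\mv+\psiv\,\avg_l\psiv^T\big(\rv_l(\mv)-\mv\big).
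\end{equation}
The average differs from $\psiv^T\ev$ by $o(1)$ in $L^2$. Thus
\[
\E\|\xv-\mv'\|^2\le\E\|\ev\|^2-\E(\psiv^T\ev)^2+o(1),
\]
and \eqref{eq:hard} gives $\E(\psiv^T\ev)^2\le\Lambda\eta+o(1)$. For a general $\psiv$ of order one, apply this to the projection of $\psiv/\Gamma$ on the unit ball. This gives $\E|\psiv^T\ev|\le\Gamma\sqrt{\Lambda\eta}+C/\Gamma+o(1)$ for every $\Gamma$, so $\ev$ is hidden. The choice $\psiv=\mv$ gives the last two relations.
\end{proof}

The next lemma is the reduction from estimation to recovery. If a statistic reacts to a single row along a direction $\dv$, its smoothed gradient reveals $\dv$ and can be used in \eqref{eq:improve}.

Single out one row $(q,\gv,y)$, with $\wv=\sqrt q\,\gv$, noise $n$, and $\nu=n/\sigma_h^2$. Let $\cen{Y}$ denote $Y$ minus its conditional mean given $q$, $\xv$ and the other rows. A \emph{form} is an expression $p=\alpha_0+\alpha_1n+\gv^T\bm\alpha$ whose coefficients are of order one and depend only on $q$, $\xv$ and the other rows.

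\begin{lemma}
\label{lem:row}
Let $\phi\in\Cc$ be real-valued, with $\limsup_K\E\phi^2\le L$. Let $\dv$ be hidden and depend only on $\xv$ and the other rows. Put
\[
\ell_{\dv}=\wv^T\dv-q\,(\xv^T\dv)\,\nu .
\]
Then $\E\,\phi\cen{p\,\ell_{\dv}}\approx0$ for every form $p$.
\end{lemma}
\begin{proof}
Regard $Y=\cen{p\,\ell_\dv}$ as a function of $(\gv,y)$. It is of order one. Let $\phi_\Gamma$ be $\phi$ clipped to $[-\Gamma,\Gamma]$. By H\"older's inequality,
\[
\E|(\phi-\phi_\Gamma)Y|\le\Gamma^{-1/2}\,\E|\phi|^{3/2}|Y|\le C_L\Gamma^{-1/2}.
\]
For $t\in(0,1)$, let $\gv'=\sqrt{1-t}\,\gv+\sqrt t\,\tilde\gv$ with a new standard Gaussian vector $\tilde\gv$. Put $\tilde\phi(\gv,y)=\E_{\tilde\gv}\,\phi_\Gamma(\gv',y)$. Then
\[
\nabla_\gv\tilde\phi=\sqrt{(1-t)/t}\ \E_{\tilde\gv}[\tilde\gv\,\phi_\Gamma(\gv',y)]
\]
belongs to $\Cc$ and has norm at most $\Gamma/\sqrt t$.

Given $q$ and $\xv$, the log-density of $(\gv,y)$ is $-\|\gv\|^2/2-(y-\sqrt q\,\gv^T\xv)^2/(2\sigma_h^2)$ up to a constant. Its derivative in $\gv$ along $\sqrt q\,\dv$, at fixed $y$, is $-\ell_\dv$. Integration by parts gives
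\[
\E\,\tilde\phi\,Y=\E\big[\sqrt q\,p\,\dv^T\nabla_\gv\tilde\phi\big].
\]
For fixed $\Gamma$ and $t$ this is $\approx0$, because $\dv$ is hidden.

It remains to compare $\E\,\tilde\phi\,Y=\E\,\phi_\Gamma(\gv',y)Y(\gv,y)$ with $\E\,\phi_\Gamma Y$. Replacing $\gv$ by $\gv'$ at fixed $y$ changes each form by $O(\sqrt t)$ in every $L^p$. So we may replace $Y(\gv,y)$ by $Y(\gv',y)$ at a cost $C\Gamma\sqrt t$. Given $q$ and $\xv$, the vector $\gv'$ is standard Gaussian, and
\[
y\,|\,\gv'\sim\mathcal N\big(\sqrt{q(1-t)}\,\xv^T\gv',\ \sigma_h^2+tq\|\xv\|^2\big).
\]
The laws of $(\gv',y)$ and $(\gv,y)$ are thus within Hellinger distance $Ct(1+\|\xv\|^2)$. By the Cauchy--Schwarz inequality, changing one law to the other costs at most $C\Gamma t$. Choose $\Gamma$ large, then $t$ small, and then $\eta$ small.
\end{proof}

\subsection{Moments of the Estimator}
Let $T_1$ and $T_2$ be built from $\muv^\eta$. We first prove bounds whose constants may depend on $\eta$.

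\begin{lemma}
\label{lem:mom}
For $k=1,2$ and large $K$, we have $\Ic(T_k)\le C_\eta/K$ and
\[
\E\big[(T_k-\E[T_k|\xv])^4\,\big|\,\xv\big]\le C_\eta(1+\|\xv\|)^8/K^2 .
\]
\end{lemma}
\begin{proof}
The terms of \eqref{eq:T1} and \eqref{eq:T2} that involve only the $q_i$ are averages of bounded i.i.d.\ variables and satisfy the bounds.

The first term of \eqref{eq:T1} is the mean of $\rv_i(\muv_S)^T\rv_j(\muv_{S'})$. Here $i\ne j$ are uniform, $S$ and $S'$ are independent uniform $N$-tuples avoiding $i$ and $j$, and $\muv_S$ is the decoder run on $S$. Given $S$ and $S'$, the pair $(i,j)$ is uniform outside $S\cup S'$. By the hypergeometric tail bound, there is $\gamma=\gamma(\eta)>0$ such that this complement has at least $2\lceil\gamma K\rceil$ elements, except with exponentially small probability. The exceptional part is negligible, since its terms have moments polynomial in $K$. The rest is a mixture of symmetrizations of statistics
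\[
U=\avg_{i\ne j\in S''}\rv_i(\muv_S)^T\rv_j(\muv_{S'}),
\]
where $S''$ is disjoint from $S\cup S'$ and has $\lceil\gamma K\rceil$ elements. Each $U$ leaves at least $\gamma K$ rows unused.

Condition on $\xv$, on all the $q_i$, and on the rows in $S\cup S'$. The covariance matrices of the vectors $\rv_i$ have norm at most $C(1+\|\xv\|)^2$. The linear and degenerate parts of $U$ therefore have variances at most $C(1+\|\xv\|)^4$ times $1/|S''|$ and $K/|S''|^2$, respectively. Since $U$ is a polynomial of degree four in Gaussian variables, hypercontractivity bounds its centered $L^4$ norm by $C_\eta(1+\|\xv\|)^2/\sqrt K$. Its conditional mean is a U-statistic in the $q_i$, with mean $\|\xv\|^2$ and kernel bounded by $C(1+\|\xv\|)^2$, and obeys the same bound.

Convexity now gives the fourth moment bound, and Lemma~\ref{lem:infl}(b) gives the bound on $\Ic$. The summand of \eqref{eq:T2} is quadratic in $\mv_{-i}$, with a mean that does not depend on $\mv_{-i}$. The same argument applies to its symmetric polarization at $(\muv_S,\muv_{S'})$, averaged over $i\in S''$.
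\end{proof}

We next isolate the contribution of row $1$, whose index we drop. Let $I=\{2,\dots,M\}$, and let $\Wm$ now have rows $\wv_j^T$, $j\in I$. Put $\mv=\mv_I$, $\ev=\xv-\mv$ and $u=n+\wv^T\ev$. For $j\in I$ put
\[
\ev_j=\xv-\mv_{I\setminus j},\qquad u_j=n_j+\wv_j^T\ev_j,\qquad\epsv_j=c_ju_j\wv_j-\ev_j .
\]
Then $\E_j\epsv_j=\mathbf 0$ and $\avg_j\ev_j=\ev$. Define
\[
\kv=\avg_jc_ju_j\wv_j,\qquad\zv=\avg_j\epsv_j=\kv-\ev,\qquad\Rm=\avg_j\epsv_j(\ev_j-\ev)^T .
\]
The vectors $\kv$ and $\zv$ are of order one, because $\|\kv\|^2\le CK^{-1}\|\Wm\|^2\avg_ju_j^2$.

Expand \eqref{eq:T1} around $\rv_i=\rv_j=\xv$, and center \eqref{eq:T2}. This gives $T_k-\E[T_k|\xv]=\avg_i\xi_{k,i}$ with $\E_i\xi_{k,i}=0$, where
\begin{align}
\xi_{1,1}&=c\cen{u\,\wv^T(2\xv+\zv)}+2(qc-1)(\xv^T\ev-v)
+c\cen{\wv^T\Rm\wv}+(qc-1)\avg_j\ev_j^T\epsv_j,\label{eq:xi1}\\
\xi_{2,1}&=f\cen{u^2}+2Fc\cen{u\,\wv^T\mv}\nonumber\\
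&\quad+(f-b)(\sigma_h^2-\sigma^2)+(qf-F)(\|\ev\|^2-v)+2F(qc-1)\,\mv^T\ev .\label{eq:xi2}
\end{align}
The other $\xi_{k,i}$ are obtained by permuting the rows.

\begin{lemma}
\label{lem:var}
As $K\to\infty$, both $\xv^T\zv$ and the last two terms of \eqref{eq:xi1} tend to zero in $L^2$. Moreover, $\limsup_KK\Var T_k\le C$ for $k=1,2$, with $C$ independent of $\eta$ and $(h_K)$.
\end{lemma}
\begin{proof}
The event $\|\xv\|>B$ has vanishing probability. It is negligible by Assumption~\ref{A2} and Lemma~\ref{lem:mom}, so we restrict all expectations to $\|\xv\|\le B$. Then \eqref{eq:cross} and Lemma~\ref{lem:dec} give the bound for $T_2$. They also show that
\[
\xv^T\zv,\qquad\avg_j\ev_j^T\epsv_j,\qquad\avg_j\,(u_j^2-\E_ju_j^2)
\]
tend to zero in $L^2$. The last limit implies $\Pb(\|\zv\|>C_0)\to0$ for a constant $C_0$ independent of $\eta$.

The matrix with columns $\epsv_j$ has spectral norm at most $C\|\Wm\|\max_j|u_j|+C\sqrt K$. This is at most $K^{3/4}$ outside an event whose probability is smaller than every power of $1/K$. By Lemmas~\ref{lem:infl}(c) and \ref{lem:dec}, $\sum_j\E\|\ev_j-\ev\|^2\le C$. Hence $\E\|\Rm\|_F^2=O(K^{-1/2})$, which completes the first claim.

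We now bound $\Ic(\zv)$. Resample row $l$ and mark the new quantities with a prime. Then
\[
(M-1)(\kv-\kv')=c_lu_l\wv_l-c_l'u_l'\wv_l'+\sum_{j\ne l}c_j\wv_j\,\wv_j^T(\ev_j-\ev_j').
\]
The first two terms have expected squared norm $O(K)$. Outside an exponentially unlikely event, the sum has squared norm at most $CK\sum_{j\ne l}(\wv_j^T(\ev_j-\ev_j'))^2$. Here $\wv_j$ is independent of $\ev_j-\ev_j'$. Summing over $l$ gives $\Ic(\kv)\le C(1+\Ic(\mv_{I\setminus2}))$. Thus $\limsup_K\Ic(\zv)\le C$.

Let $\xi^\circ_1$ consist of the first two terms of \eqref{eq:xi1}, with $\zv$ projected on the ball of radius $C_0$, and define $\xi_i^\circ$ by symmetry. Projection does not increase $\Ic$. So \eqref{eq:cross}, with $\bm\alpha$ the pair formed by $\ev$ and the projected $\zv$, gives $K\E(\avg_i\xi^\circ_i)^2\le C+o(1)$. Also $\E(\xi_{1,1}-\xi^\circ_1)^2\to0$. By Lemmas~\ref{lem:infl}(a) and \ref{lem:mom},
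\[
K\Var T_1=K\Cov\Big(T_1,\avg_i\xi^\circ_i\Big)+o(1)\le\sqrt{CK\Var T_1}+o(1),
\]
and the bound for $T_1$ follows.
\end{proof}

\subsection{The Covariance Identity}
For $T\in\Cc$, let $\beta$ be its conditional mean, viewed as a function of $\xv$ and of the noise variance. This function is smooth. Define
\begin{equation}
\label{eq:D}
D_0=\E\,\partial_{\sigma^2}\beta,\qquad D_1=\E\,\xv^T\nabla\beta,\qquad D_2=\frac1{2K}\,\E\Tr\nabla^2\beta ,
\end{equation}
with the derivatives evaluated at $(\xv,\sigma_h^2)$. If $\beta=\theta$, then $(D_0,D_1,D_2)\to(b,2a\rho,a)$ for both kinds of target. Write $T^\eta$ for \eqref{eq:Tmu} with $\muv=\muv^\eta$.

\begin{proposition}
\label{prop:cov}
Let $T\in\Cc$ be symmetric in the $M$ rows, with $K\Ic(T)\le L$ along a subsequence. Along that subsequence,
\begin{equation}
\label{eq:cov}
K\Cov(T,T^\eta)\approx\frac{2\lambda_0}\delta D_0+2a\tau D_1+2(a-F)\tau^2D_2 ,
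\end{equation}
with an error bound that depends on $T$ only through $L$. At $(D_0,D_1,D_2)=(b,2a\rho,a)$ the right side equals $V(v)$.
\end{proposition}
\begin{proof}
Let $\phi=K(T-T')$, where $T'$ uses the spare row in place of row $1$. Then $\phi\in\Cc$ and $\E\phi^2\le2LK/M$. By symmetry, $K\Cov(T,T_k)=\E\,\phi\,\xi_{k,1}$. For forms $p$ and $p'$ put
\[
\Bc(p,p')=\delta\,\E\,\phi\cen{pp'},\qquad A=\Bc(\nu,q\nu).
\]
Write $p\equiv p'$ if $\Bc(p-p',p'')\approx0$ for every form $p''$. This relation is preserved under multiplication by bounded functions of $q$.

\emph{Step 1: the derivatives of the mean.} Let $\nu_i=n_i/\sigma_h^2$ and $\kapv=K^{-1}\sum_{j\in I}\nu_j\wv_j$. Applying $\partial_{\sigma^2}$, $\xv^T\nabla$ and $\Tr\nabla^2$ to the likelihood multiplies it, respectively, by
\[
\frac12\sum_i(\nu_i^2-\sigma_h^{-2}),\qquad\sum_i\nu_i\wv_i^T\xv,\qquad
\sum_i\Big[\|\wv_i\|^2(\nu_i^2-\sigma_h^{-2})+\nu_i\wv_i^T\sum_{j\ne i}\nu_j\wv_j\Big].
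\]
The $i$th term of each sum is centered in row $i$. Since $\|\wv\|^2/K-q\to0$ in every $L^p$, symmetry gives
\begin{equation}
\label{eq:scores}
\Bc(\nu,\nu)\approx2D_0,\qquad\Bc(\nu,\wv^T\xv)\approx D_1,\qquad A+\Bc(\nu,\wv^T\kapv)\approx2D_2 .
\end{equation}

\emph{Step 2: the decoding error.} Lemmas~\ref{lem:dec} and \ref{lem:row} give $\wv^T\ev\equiv qv\nu$. Hence
\begin{equation}
\label{eq:equiv1}
u\equiv s\nu,\qquad cu\equiv\delta\tau\nu,\qquad\wv^T\mv\equiv\wv^T\xv-qv\nu .
\end{equation}

\emph{Step 3: the vector $\zv$.} We compare in-sample and leave-one-out residuals. Let $\bm\chi$ have entries
\[
\chi_j=(y_j-\wv_j^T\mv)-\sigma^2u_j/s_j,\qquad j\in I .
\]
Since $u_j=y_j-\wv_j^T\mv_{I\setminus j}$, we have $\bm\chi\in\Cc$. Also $\bm\chi/\sqrt K$ is of order one, and
\[
\avg_j\chi_j^2=\Big(\avg_j\chi_j\wv_j\Big)^T\ev+\avg_j\chi_j\big(n_j-\sigma^2u_j/s_j\big).
\]
The first term is $\approx0$ because $\ev$ is hidden. For the second, single out row $j$. Since $\xv^T\ev_j\approx v$,
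\[
n_j-\sigma^2u_j/s_j=\big(q_jvn_j-\sigma^2\wv_j^T\ev_j\big)/s_j\approx-(\sigma^2/s_j)\,\ell_{\ev_j}.
\]
By exchangeability $\E\chi_j^2$ is bounded. Lemma~\ref{lem:row}, with $\phi=\chi_j$, $\dv=\ev_j$ and $p=\sigma^2/s_j$, shows that the second term has expectation $\approx0$. Therefore $\bm\chi/\sqrt K\approx\mathbf 0$.

Substituting $c_ju_j=\delta\tau(n_j+\wv_j^T\ev-\chi_j)/\sigma^2$ in $\kv$ now gives
\[
\zv-\tau\kapv\approx\Big(\frac{\tau}{\sigma^2K}\Wm^T\Wm-\Id\Big)\ev .
\]
The right side is hidden, because multiplication by this symmetric matrix preserves the order-one members of $\Cc$. Thus $\zv-\tau\kapv$ is hidden. Moreover $\xv^T\zv\to0$ by Lemma~\ref{lem:var}, and $\E(\xv^T\kapv)^2=O(1/K)$. Lemma~\ref{lem:row} with $\dv=\zv-\tau\kapv$ yields
\begin{equation}
\label{eq:equiv2}
\wv^T\zv\equiv\tau\,\wv^T\kapv .
\end{equation}

\emph{Step 4: conclusion.} By Lemmas~\ref{lem:dec} and \ref{lem:var}, only the first term of \eqref{eq:xi1} and the first two terms of \eqref{eq:xi2} contribute. Using \eqref{eq:scores}--\eqref{eq:equiv2},
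\begin{align*}
K\Cov(T,T_1)&\approx\tau\,\Bc(\nu,2\wv^T\xv+\tau\wv^T\kapv)\approx2\tau D_1+\tau^2(2D_2-A),\\
K\Cov(T,T_2)&\approx\delta^{-1}\Bc\big(\nu,(\lambda_0+\lambda_1q)\nu\big)+2F\tau\,\Bc(\nu,\wv^T\xv-qv\nu)\\
&\approx\delta^{-1}(2\lambda_0D_0+\lambda_1A)+2F\tau(D_1-vA).
\end{align*}
In $T^\eta=T_2+(a-F)T_1$, the coefficient of $A$ is $\lambda_1/\delta-2F\tau v-(a-F)\tau^2$. It vanishes by \eqref{eq:system}, and \eqref{eq:cov} remains.
\end{proof}

\subsection{Completion of the Proof}
\label{sec:end}
\emph{Part (ii).} Suppose first that $\delta$ is regular and that the target is linear. For fixed $\eta'$, the estimator $T^{\eta'}$ is symmetric, unbiased and in $\Cc$. By Lemma~\ref{lem:mom}, it may serve as $T$ in Proposition~\ref{prop:cov}. Starting from any small $\eta_1$, we can therefore choose $\eta_1>\eta_2>\dots>\eta_J$ successively so that
\[
\limsup_K\big|K\Cov(T^{\eta_k},T^{\eta_l})-V(v)\big|\le\varepsilon/2\qquad(k<l).
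\]
Let $T^\circ=\avg_lT^{\eta_l}$. By Lemma~\ref{lem:var}, the diagonal terms contribute at most $C/J+o(1)$ to $K\Var T^\circ$. Hence, for $J$ large,
\begin{equation}
\label{eq:attain}
\limsup_KK\Var T^\circ\le V(v)+\varepsilon .
\end{equation}
The choices do not depend on $(h_K)$, and $T^\circ$ is unbiased. This proves (ii) in the present case.

For the SNR, let $\hat\theta$ be the output of Algorithm~\ref{alg}, and put $d_1=\hat\rho-\|\xv\|^2$ and $d_2=\hat\sigma^2-\sigma_h^2$. Treating the cases $|d_2|\le\sigma^2/2$ and $|d_2|>\sigma^2/2$ separately gives, for large $K$,
\[
\big|\hat\theta-\theta-(d_1-\theta d_2)/\sigma_h^2\big|\le C(1+\theta)(d_1^2+d_2^2)\log K .
\]
By Lemma~\ref{lem:mom} and Assumption~\ref{A2}, $\hat\theta-\theta=ad_1+bd_2+o(K^{-1/2})$ in $L^2$. The main term is the error of $T^\circ$, so \eqref{eq:attain} applies.

If $\delta$ is not regular, discard rows to reach a regular ratio slightly below $\delta$. The continuity of $\overline v$ and of $V$ completes the proof of (ii).

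\emph{Part (i).} Write $V=V(v)$, which is nonnegative by (ii). Fix $H$, and pass to a subsequence along which $R_K(T,H)$ tends to its lower limit. We may assume $R_K(T,H)\le V+1$. The scaled bias $\Theta(h)=\sqrt K\,\E_h(T-\theta)$ then satisfies $|\Theta|\le\sqrt{V+1}$ on $[0,H]^3$. Let $h^\circ$ be the center of this cube, and let $h_K$ minimize
\[
\Theta(h)+9\sqrt{V+1}\,\|h-h^\circ\|^2/H^2 .
\]
The penalty exceeds $2\sqrt{V+1}$ on the boundary. So $h_K$ is interior, and $\|\nabla\Theta(h_K)\|\le C/H$. By \eqref{eq:pert} and Gaussian integration by parts, the three quantities \eqref{eq:D} for the function $\beta-\theta$ are
\[
\partial_3\Theta,\qquad(1+h_1/\sqrt K)\,\partial_1\Theta+(2h_2/\sqrt K)\,\partial_2\Theta,\qquad\partial_2\Theta .
\]
Hence $(D_0,D_1,D_2)=(b,2a\rho,a)+O(1/H)+o(1)$ at $h_K$.

Take a regular ratio $\delta'>\delta$, and let $V'$ be \eqref{eq:V} at $(\delta',\overline v(\delta'))$. Let $\bar T\in\Cc$ be the average of $T$ over all $M$-tuples out of $\lceil\delta'K\rceil$ rows. It has the same conditional mean as $T$. By Lemma~\ref{lem:infl}(b), $K\Ic(\bar T)$ is bounded by a constant independent of $H$. Construct $T^\circ$ at the ratio $\delta'$, with $\eta_1$ so small that the error in \eqref{eq:cov} for $\bar T$ is at most $\varepsilon$ for all $\eta\le\eta_1$. At $h_K$ we obtain
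\[
R_K(T,H)\ge K\Var\bar T\ge2K\Cov(\bar T,T^\circ)-K\Var T^\circ\ge V'-3\varepsilon-C/H-o(1).
\]
Let $K\to\infty$, $H\to\infty$, $\varepsilon\to0$, and finally $\delta'\downarrow\delta$. This proves (i).\hfill$\square$

\section{Results for Specific Scenarios}
\label{sec:scen}
We say that $T$ \emph{beats} a value $V$ if $\lim_H\liminf_KR_K(T,H)<V$. We say that a decoder \emph{beats} an error level $t$ at the ratio $\delta'$ if, with probability not tending to zero, its squared error is below $t$ by a fixed margin. Such a decoder exists in $\Cc$ exactly when $\underline v(\delta')<t$.

\subsubsection*{Scenario (a): arbitrary signals and ridge regression}
\begin{corollary}
\label{cor:ridge}
Let Assumptions~\ref{A1} and \ref{A2} hold. If some $T\in\Cc$ beats $V(v_{\rm L})$, then, at ratios $\delta'$ arbitrarily close to $\delta$, some decoder in $\Cc$ beats the ridge error $v_{\rm L}(\delta')$.
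\end{corollary}
\begin{proof}
Otherwise $\underline v=\overline v=v_{\rm L}$ near $\delta$. Then Assumption~\ref{A3} holds, and Theorem~\ref{th:main}(i) is contradicted.
\end{proof}
For $\xv\sim\mathcal N(\mathbf 0,\rho\Id/K)$, the posterior is Gaussian. Its covariance has norm at most $\rho/K$ and trace tending to $v_{\rm L}$. No decoder can then beat $v_{\rm L}$, and the optimal risk is $V(v_{\rm L})$ in both classes.

\subsubsection*{Scenario (b): finite alphabets}
Let $\Psim=\Id$. Let the entries of $\sqrt K\xv$ be i.i.d.\ copies of a finitely supported variable $X$ with mean zero and variance $\rho$. Let $\mmse(\tau)$ be the minimum MSE for estimating $X$ in Gaussian noise of variance $\tau$. We use two known results.

First, for all but countably many $\delta$, the minimum MSE of decoding tends to a limit $v_{\rm B}(\delta)$. Moreover, $|\xv^T\xv'|\to\rho-v_{\rm B}$ in probability for a posterior sample $\xv'$ \cite[Sec.~2.1--2.3]{BKMMZ}. Second, the squared error of Bayes AMP after a fixed number of iterations converges in probability \cite{BM}. As the number of iterations grows, these limits decrease to the largest solution $v_{\rm A}(\delta)$ of
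\[
v=\mmse\big((\sigma^2+v)/\delta\big).
\]
It is conjectured that no polynomial-time decoder improves on $v_{\rm A}$, even when $v_{\rm B}<v_{\rm A}$ \cite[Sec.~3.1]{BKMMZ}.

\begin{corollary}
\label{cor:iid}
In this scenario, under Assumption~\ref{A1}, the following hold for all but countably many $\delta$.
\begin{enumerate}
\item[(a)] The optimal local risk over $\Cc_{\rm all}$ is $V(v_{\rm B})$.
\item[(b)] Either polynomial-time decoders beat $v_{\rm A}(\delta')$ at ratios $\delta'$ arbitrarily close to $\delta$, or the optimal local risk over $\Cc_{\rm poly}$ is $V(v_{\rm A})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Exclude also the discontinuities of the monotone functions $v_{\rm B}$ and $v_{\rm A}$. Part (b) follows as in Corollary~\ref{cor:ridge}.

For (a), note that $\E\,\xv^T\xv'\to\rho-v_{\rm B}$. Together with the limit of $|\xv^T\xv'|$, this gives $\xv^T\xv'\to\rho-v_{\rm B}$ in $L^1$. Taking conditional expectations shows that the squared error of the posterior mean tends to $v_{\rm B}$ in probability. Hence $\overline v\le v_{\rm B}$.

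Suppose that a decoder, which we may take bounded, beats $v_{\rm B}$. Choose between it and the posterior mean by comparing their residuals on $\lceil\sqrt K\rceil$ new rows. Along a subsequence, the result has MSE below $v_{\rm B}$ by a fixed margin. This contradicts the continuity of $v_{\rm B}$. So $\underline v=\overline v=v_{\rm B}$ outside a countable set, and Theorem~\ref{th:main} applies.
\end{proof}

\subsubsection*{Scenario (c): binary signals at high SNR}
In Scenario (b), take $X=\pm1$ and let the target be the SNR $\theta=1/\sigma^2$. Fix $\delta<\sup_\tau\mmse(\tau)/\tau$, which implies $\delta<1$. Let $\sigma\to0$ through values for which $\delta$ is not exceptional.

By \cite{BKMMZ}, the limiting mutual information per entry is a nonnegative scalar-channel term plus
\[
\frac\delta2\Big[\log\Big(1+\frac{v_{\rm B}}{\sigma^2}\Big)-\frac{v_{\rm B}}{\sigma^2+v_{\rm B}}\Big].
\]
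It is at most $\log2$, so $v_{\rm B}/\sigma^2$ stays bounded. On the other hand, choose $\tau_0$ with $\mmse(\tau_0)>\delta\tau_0$. The largest fixed point satisfies $(\sigma^2+v_{\rm A})/\delta\ge\tau_0$ for every $\sigma$. Using \eqref{eq:headline} and $v\le\delta\tau$, we find
\[
\frac{V(v_{\rm B})}{\theta^2}=O(1),\qquad\frac{V(v_{\rm A})}{\theta^2}\ge2(1-\delta)\,\tau_0^2\,\theta^2 .
\]
With unlimited computation, the limit of $K$ times the optimal relative MSE thus stays bounded as the SNR grows. In polynomial time it grows at least like $\mathrm{SNR}^2$, unless AMP can be beaten as a decoder.

\section{Conclusions}
\label{sec:conc}
For Gaussian linear systems with a sharp recovery error, the optimal accuracy of SNR estimation is an explicit function of that error. This holds both for unrestricted and for polynomial-time algorithms, and it requires no independence between the entries of the signal. Cross-fitting nearly optimal decoders attains the bound, and any better SNR estimator can be turned into a better decoder. We have not proved optimality for non-Gaussian noise or for a general deterministic left correlation, and we have not removed Assumption~\ref{A3} from Theorem~\ref{th:main}.

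\end{document}
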